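\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}

\title{Dominating designs in regression with correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with $m$ parameters, an arbitrary design space and an arbitrary known covariance kernel. For a fixed sample size $N$, usually no design is best for all criteria. We prove that a single design with at most $4mN$ points is at least as informative, in the Loewner ordering, as every $N$-point design. It is a union of optimal designs for one-parameter models. (Without a compactness condition this holds up to an arbitrarily small loss.)

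If the design may be drawn at random, $(2m-1)N$ points suffice, and the constant $2$ cannot be lowered. For uncorrelated errors the Kiefer--Wolfowitz theorem gives the factor $m$. Hence correlation can at most double this factor, and for large $m$ it can come arbitrarily close to doing so. For triangular kernels and smooth regression functions we give explicit designs which restore the factor $m$ as $N\to\infty$.
\end{abstract}

\section{Introduction}\label{sec1}

The data from one experiment are normally used to answer many questions, and each question has its own optimal design. For independent observations it is well understood what it costs to serve all of them at once. By the theorem of \cite{KW}, a $D$-optimal design measure for a model with $m$ parameters has efficiency at least $1/m$ for every linear combination of the parameters. Thus $mN$ observations allocated according to this measure are as informative as any $N$ observations, whatever the criterion. The one-way layout shows that the factor $m$ is needed. Like most of the classical theory [see \cite{Puk}], this argument uses the additivity of information.

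For correlated observations additivity is lost. A second group of observations may add nothing to the first, and two groups which are nearly useless separately may be very informative together. Much of the literature is therefore asymptotic or treats special kernels [see \cite{SY66,SY68} and \cite{Nat}]. \cite{DPZ13} found universally optimal designs for ordinary least squares when the regression functions are eigenfunctions of an associated integral operator. For triangular kernels, \cite{DPZ16} reduced the multi-parameter problem to one-parameter problems and obtained designs which are optimal in the Loewner ordering in the limit $N\to\infty$. The limiting estimator for smoother errors was studied by \cite{DPZ19}. For finite $N$, \cite{DKZ} optimize a scalar distance to the limiting estimator, and \cite{PHM} give convex upper bounds for one criterion at a time.

In this paper we show that both features of the solution of \cite{DPZ16}, optimality in the Loewner ordering and the reduction to one-parameter models, persist for every sample size and every kernel. The price is a factor in the number of observations which is linear in $m$.

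To state the results, let
\begin{equation}\label{model}
y(t)=\theta^Tf(t)+\varepsilon(t),\qquad t\in\cT,
\end{equation}
where $\cT$ is any set, the components of $f=(f_1,\dots,f_m)^T$ are linearly independent, and $\varepsilon$ is centered with covariance kernel $K$. A \emph{design} is a finite set $S\subset\cT$. We assume that all matrices $\Sigma_S=(K(s,t))_{s,t\in S}$ are positive definite, and write $X_S$ for the matrix with rows $f^T(t)$, $t\in S$. The information matrix and, when it is invertible, the covariance matrix of the best linear unbiased estimator (BLUE) are
$$
M(S)=X_S^T\Sigma_S^{-1}X_S,\qquad D(S)=M^{-1}(S).
$$
Let $\cS_N$ be the family of designs with at most $N$ points. A design $U$ \emph{dominates} $\cS_N$ if $M(U)\ge M(S)$ for all $S\in\cS_N$. Such a design is at least as good as the $D$-, $A$- and $E$-optimal $N$-point designs and as all the $c$-optimal ones, each judged by its own criterion. Under a compactness condition, which holds for instance on every finite design space, we prove the following.
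\begin{itemize}
\item[(i)] Some random design $U$ with at most $(2m-1)N$ points satisfies
$$\E M(U)\ge(\E D(U))^{-1}\ge M(S)\qquad\mbox{for all }S\in\cS_N.$$
\item[(ii)] For large $m$, the factor $2m-1$ in (i) cannot be replaced by $\beta m$ with $\beta<2$.
\item[(iii)] Some non-random design with at most $4mN$ points dominates $\cS_N$.
\end{itemize}
The designs in (i) and (iii) are unions of $N$-point designs, each of which is optimal in a model with the single regression function $z^Tf$ for some $z\in\R^m$. Without compactness, the inequalities hold up to a factor $1-\epsilon$, where $\epsilon>0$ is arbitrary and does not affect the number of points.

It is important that no fixed factor is lost in the variance. With correlated errors $D(S)$ typically tends to a positive limit $D^*$ as the design fills $\cT$, so a bound such as $D(U)\le2D(S)$ eventually says nothing. Statement (iii) gives $D(U)-D^*\le D(S)-D^*$, however small these differences are. We know of no earlier bound of this kind for correlated errors with a factor depending on $m$ alone.

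Apart from the Kiefer--Wolfowitz theorem, the closest results concern $N=1$ and uncorrelated errors. A dominating design is then a volumetric spanner in the sense of \cite{HK}, and the exchange argument in \cite{BMV} produces one with $2m-1$ points. These proofs rely on additivity. Our proof of (i) adapts the volume sampling computations of \cite{DRVW} and \cite{AB}. The proof of (iii) uses virtual noise [see \cite{MP} and \cite{PHM}], whose level we choose by a fixed point argument instead of by optimization. It also uses the interlacing method of \cite{MSS}, in the version for principal submatrices due to \cite{Rav}.

Section~\ref{sec2} contains the results for arbitrary kernels, with extensions to nuisance parameters, prediction and non-linear models. Section~\ref{sec3} gives explicit dominating designs for triangular kernels. The proofs are in Appendix~\ref{appA}, and a result on principal submatrices needed there is established in Appendix~\ref{appB}.

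\section{Dominating designs for arbitrary kernels}\label{sec2}

The argument has several stages, which are arranged as follows.
\begin{itemize}
\item[] \emph{Sect.~\ref{sec21}.} Competing designs are replaced by scalar statistics. This leads to a finite model in which only single observations have to be dominated.
\item[] \emph{Sect.~\ref{sec22}.} We treat random designs and show that the constant obtained is asymptotically sharp.
\item[] \emph{Sect.~\ref{sec23}.} We introduce a substitute for the $D$-optimal measure and derive exact designs from it.
\item[] \emph{Sect.~\ref{sec24}.} We deduce the reduction to one-parameter models and discuss other statistical problems.
\end{itemize}

\subsection{Reduction to a finite design space}\label{sec21}

Call a family $\cS$ of designs \emph{regular} if $\sup_{S\in\cS}\tr M(S)<\infty$ and if for every $z\ne0$ there is $S\in\cS$ with $z^TM(S)z>0$. The family $\cS_N$ is regular whenever $f_1,\dots,f_m$ belong to the reproducing kernel Hilbert space of $K$. Other families may express restrictions on cost or on the location of the points.

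A \emph{finite model} $(C,R)$ consists of an $L\times m$ matrix $C$ of rank $m$, with rows $c_1^T,\dots,c_L^T$, and a positive definite $L\times L$ matrix $R$. It describes $L$ observations with means $c_j^T\theta$ and covariance matrix $R$. For $J\subset\{1,\dots,L\}$ let $C_J$ and $R_J$ be the corresponding submatrices, and put $M_J=C_J^TR_J^{-1}C_J$.

\begin{lemma}\label{lem:red}
Let $\cS$ be regular and $0<\epsilon<1$. There exist $S_1,\dots,S_L\in\cS$ and a finite model $(C,R)$ with the following properties.
\begin{itemize}
\item[(a)] $M(\bigcup_{j\in J}S_j)\ge M_J$ for every non-empty $J$.
\item[(b)] If $G$ is positive definite and $c_j^TGc_j\le R_{jj}$ for all $j$, then $G^{-1}\ge(1-\epsilon)M(S)$ for all $S\in\cS$.
\end{itemize}
\end{lemma}

We have no control over $L$ or over the correlations in $R$. The bounds below are therefore proved uniformly in both.

\subsection{Random designs}\label{sec22}

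A \emph{random design} $U$ takes finitely many values and is independent of the errors. If one trajectory is observed and the BLUE is computed for the design drawn, its covariance matrix is $\E D(U)$. If many independent trajectories are observed, with designs allocated according to the distribution of $U$, then $\E M(U)$ is the information per trajectory. The second interpretation is that of an approximate design in the sense of Kiefer.

\begin{lemma}\label{lem:rand}
Let $(C,R)$ be a finite model and $m\le n\le2m-1$. There is a random set $J$ with $|J|\le n$ and $M_J$ non-singular such that
$$
c_j^T\,\E[M_J^{-1}]\,c_j\le\frac{m}{n-m+1}\,R_{jj},\qquad j=1,\dots,L .
$$
\end{lemma}

\begin{theorem}\label{th:rand}
Let $\cS$ be regular, $m\le n\le2m-1$ and $0<\epsilon<1$. There is a random design $U$, each value of which is a union of at most $n$ members of $\cS$ and has a non-singular information matrix, such that
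\begin{equation}\label{eq:rand}
\E M(U)\ \ge\ (\E D(U))^{-1}\ \ge\ (1-\epsilon)\,\frac{n-m+1}{m}\,M(S)\qquad\mbox{for all }S\in\cS .
\end{equation}
\end{theorem}

The fraction in \eqref{eq:rand} equals one for $n=2m-1$. For uncorrelated errors with replications, $mN$ independent draws from the $D$-optimal measure already give $\E M(U)\ge M(S)$ for all $S\in\cS_N$. With correlated errors this fails, even for two parameters.

\begin{example}\label{ex:hex}\rm
Let $m=2$, $N=1$ and $\cT=\{1,2,3\}$. Let $c_j=f(j)$ be unit vectors at mutual angles $2\pi/3$, and let the covariance matrix be $I+CC^T$. If $\bar M=\E M(U)\ge M(\{j\})=c_jc_j^T/2$ for all $j$, then $c_j^T\bar M^{-1}c_j\le2$. Summation gives $\tr\bar M^{-1}\le4$, and hence $\tr\bar M\ge1$. However, the information matrix of each two-point design has trace $\frac13+\frac35<1$. So $2m-1=3$ points are needed.
\end{example}

\begin{theorem}\label{th:low}
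Let $\beta<2$. For all sufficiently large $m$ and every $N\ge1$ there is a model \eqref{model} on a finite design space in which no random design $U$ with at most $\beta mN$ points satisfies $\E M(U)\ge M(S)$ for all $S\in\cS_N$.
\end{theorem}

Consequently the Kiefer--Wolfowitz factor $m$ becomes $(2-o(1))m$ when all covariance kernels are admitted. As in Example~\ref{ex:hex}, the extremal models are built from regression with random coefficients.

\subsection{Exact designs}\label{sec23}

Let $\tau\in[0,\infty)^L$ and $\Lambda=\mathrm{diag}(\tau_1,\dots,\tau_L)$. Add independent virtual noise with variance $1/\tau_j$ to the $j$th observation of a finite model, and discard this observation if $\tau_j=0$. The information matrix becomes
$$
\mathcal M(\tau)=C^T\Lambda^{1/2}\big(I+\Lambda^{1/2}R\Lambda^{1/2}\big)^{-1}\Lambda^{1/2}C .
$$

\begin{lemma}\label{lem:eq}
Let $s_j>R_{jj}$ for $j=1,\dots,L$. There exists $\tau\in[0,\infty)^L$ such that $\mathcal M(\tau)$ is non-singular and
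\begin{equation}\label{eq:KW}
c_j^T\mathcal M^{-1}(\tau)c_j\le s_j\quad\mbox{for all }j,\qquad\mbox{with equality if }\tau_j>0 .
\end{equation}
\end{lemma}

If $R=I$ and the $s_j$ are equal, \eqref{eq:KW} is the Kiefer--Wolfowitz condition for the $D$-optimality of weights proportional to $\tau_j/(1+\tau_j)$. For general $R$ we do not obtain $\tau$ by maximizing a criterion. Nevertheless, the equalities in \eqref{eq:KW} give enough spectral information to remove most of the support of $\tau$.

\begin{theorem}\label{th:exact}
Let $\cS$ be regular, $m<n\le4m$ and $0<\epsilon<1$. There is a union $U$ of at most $n$ members of $\cS$ such that
\begin{equation}\label{eq:exact}
M(U)\ge(1-\epsilon)\big(\sqrt{n/m}-1\big)^2M(S)\qquad\mbox{for all }S\in\cS .
\end{equation}
Moreover, some union $U$ of at most $\min\{4m,\,m(m+1)/2\}$ members of $\cS$ satisfies $M(U)\ge(1-\epsilon)M(S)$ for all $S\in\cS$.
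\end{theorem}

Theorem~\ref{th:low} applies in particular to non-random designs, so the best general factor for them lies between $(2-o(1))m$ and $4m$. We have not determined the leading constant in this case. For $m=2$ the factor $3$ is exact, by Example~\ref{ex:hex}.

\subsection{Reduction to one-parameter models and extensions}\label{sec24}

For $z\ne0$, the information in the one-parameter model $y(t)=\vartheta\,z^Tf(t)+\varepsilon(t)$ is $z^TM(S)z$. Let $\cS_N^*$ consist of the designs which maximize this quantity over $\cS_N$ for at least one $z\ne0$. We use the following condition.
\begin{itemize}
\item[(C)] $\cT$ is a compact metric space, and for every $k$ the map $(t_1,\dots,t_k)\mapsto M(\{t_1,\dots,t_k\})$ is continuous on $\cT^k$.
\end{itemize}
It holds for every finite $\cT$ and for the models of Section~\ref{sec3}.

\begin{corollary}\label{cor:one}
Assume (C). For $\cS=\cS_N^*$, Theorems~\ref{th:rand} and~\ref{th:exact} hold with $\epsilon=0$, and their inequalities extend to all $S\in\cS_N$. In particular, a union of at most $4m$ optimal $N$-point designs for one-parameter models dominates $\cS_N$.
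\end{corollary}

This proves statements (i) and (iii) of the Introduction. If $f_1$ has no zeros, the BLUE can be written as a matrix-weighted estimator [see Lemma~3.3 of \cite{DPZ16}], so the result also applies to that class of estimators. The corollary is an existence statement. We do not claim an efficient algorithm, and the one-parameter problems remain non-convex.

The sample size need not be fixed in advance.

\begin{corollary}\label{cor:seq}
Assume (C). There is a sequence $t_1,t_2,\dots$ in $\cT$ such that, for every $N$, the design $\{t_1,\dots,t_{16mN}\}$ dominates $\cS_N$.
\end{corollary}

Finally, the proofs use only the geometry of orthogonal projections. Let $g_1,\dots,g_m$ be elements of a real Hilbert space. For a closed subspace $V$, let $M(V)$ be the Gram matrix of their projections on $V$.

\begin{corollary}\label{cor:hil}
Let $\mathcal V$ be any non-empty family of closed subspaces and $0<\epsilon<1$. Some closed sum $W$ of at most $4m$ members of $\mathcal V$ satisfies $M(W)\ge(1-\epsilon)M(V)$ for all $V\in\mathcal V$. Some random closed sum $W$ of at most $2m-1$ members satisfies $\E M(W)\ge(1-\epsilon)M(V)$ for all $V\in\mathcal V$. If $\mathcal V$ is finite, one may take $\epsilon=0$.
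\end{corollary}

In each of the following problems a design $S$ determines a subspace $V_S$, and $V_{S\cup S'}\supset V_S+V_{S'}$. The factors $4m$ and $2m-1$ therefore apply.
\begin{itemize}
\item \emph{Nuisance parameters.} Suppose that all regression functions lie in the reproducing kernel Hilbert space. Let $g_1,\dots,g_m$ be those of interest, and let $V_S$ be the part of $\mathrm{span}\{K(\cdot,t):t\in S\}$ orthogonal to the others. Then $M(V_S)$ is the information on the parameters of interest. The number of nuisance parameters does not enter the bound.
\item \emph{Prediction.} Let $g_1,\dots,g_m$ be centered random variables to be predicted, and let $V_S$ be spanned by the centered observations. The error covariance of the best linear predictor is $\mathrm{Var}(g)-M(V_S)$.
\item \emph{Non-linear and non-Gaussian models.} Let $g$ be the score, at a fixed parameter value, of a model for the whole process which is differentiable in quadratic mean. Let $V_S$ consist of all square integrable functions of $(y(t))_{t\in S}$. Then $M(V_S)$ is the Fisher information of the design $S$.
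\end{itemize}

\section{Triangular covariance kernels}\label{sec3}

For the models of \cite{DPZ16} and large $N$, dominating designs can be written down explicitly, and the factor $m$ is recovered.

\subsection{Explicit dominating designs}

Let $\cT=[a,b]$ and $K(s,t)=u(s)v(t)$ for $s\le t$. Assume that $u$, $v$ and $f$ are twice continuously differentiable, that $u,v>0$, and that $q=u/v$ has a positive derivative. Put $h=f/v$. The process $\varepsilon/v$ has the covariance of a Brownian motion in the time scale $q$. Hence for $t_1<\dots<t_k$
\begin{equation}\label{eq:tri}
M(\{t_1,\dots,t_k\})=\frac{h(t_1)h^T(t_1)}{q(t_1)}+\sum_{i=2}^k\frac{(h(t_i)-h(t_{i-1}))(h(t_i)-h(t_{i-1}))^T}{q(t_i)-q(t_{i-1})}.
\end{equation}
A summand tends to zero when its two points merge, so (C) holds. Define
$$
p(t)=\sqrt{q'(t)}\,\Big[\frac{h'(t)}{q'(t)}\Big]' .
$$
If $p\equiv0$, the design $\{a,b\}$ dominates all designs. Otherwise let $r\le m$ be the dimension of the span of the components of $p$, and let $p_0$ be a vector of $r$ functions which form a basis of this span. For a probability density $\rho$ on $[a,b]$ put
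$$
\gamma(\rho)=\sup_{z:\ z^Tp\not\equiv0}\ \Big(\int_a^b\frac{(z^Tp)^2}{\rho^2}\,dt\Big)^{1/2}\Big(\int_a^b|z^Tp|^{2/3}dt\Big)^{-3/2},
$$
where $0/0=0$. If $\rho$ is positive, let $U_n(\rho)$ consist of its quantiles of orders $i/(n-1)$, $i=0,\dots,n-1$. This design contains both end-points.

\begin{theorem}\label{th:tri}
\begin{itemize}
\item[(a)] Let $\rho$ be positive and continuous, and let $\gamma>\gamma(\rho)$. Then $U_{\lceil\gamma N\rceil}(\rho)$ dominates $\cS_N$ for all sufficiently large $N$.
\item[(b)] There exist a positive definite $r\times r$ matrix $B$ and a probability density $\rho^*$ such that
\begin{equation}\label{eq:lewis}
\rho^*(t)=\Big(\frac{p_0^T(t)B^{-1}p_0(t)}{r}\Big)^{1/3},\qquad B=\int_a^b\frac{p_0p_0^T}{(\rho^*)^2}\,dt .
\end{equation}
Every such density satisfies $\gamma(\rho^*)\le r$. Hence (a) applies to any $\gamma>r$, with $\rho=(1-\eta)\rho^*+\eta/(b-a)$ and $0<\eta<1-r/\gamma$.
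\item[(c)] For every $m$ there is a model with Brownian errors and smooth $f$ such that, for each $\gamma<m$ and all sufficiently large $N$, no design with at most $\gamma N$ points dominates $\cS_N$.
\end{itemize}
\end{theorem}

The expansions behind (a) go back to \cite{SY66}. Equation \eqref{eq:lewis} is the change of density of \cite{Lew} for the exponent $2/3$ [see \cite{SZ} for exponents below one].

\subsection{A numerical example}

Take $f(t)=(1,t,t^2,t^3)^T$ on $[1,2]$ with Brownian errors, as in Section~3.6 of \cite{DPZ16}. Here $r=2$, and we may choose $p_0=(1,x)^T$ with $x=2t-3$. Equation \eqref{eq:lewis} is solved by $\rho^*\propto(\alpha+x^2)^{1/3}$, where
$$
\int_0^1\frac{\alpha-x^2}{(\alpha+x^2)^{2/3}}\,dx=0 .
$$
Numerical evaluation gives $\alpha\simeq0.24$ and $\gamma(\rho^*)\simeq1.33$. For large $N$, about one third more observations thus suffice to match the optimal $N$-point designs for all criteria simultaneously.

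\appendix

\section{Proof of main results}\label{appA}

For a symmetric matrix $A$ we denote by $e_k(A)$ the sum of its principal minors of order $k$, with $e_0=1$. This is the $k$th elementary symmetric function of its eigenvalues.

\subsection{Proof of Lemma \ref{lem:red}}

Let $Y_S$ be the vector of observations on $S$. If $S\in\cS$ and $z^TM(S)z>0$, the statistic
\begin{equation}\label{eq:stat}
\frac{z^TX_S^T\Sigma_S^{-1}Y_S}{(z^TM(S)z)^{1/2}}
\end{equation}
has variance one and mean $c^T\theta$, where $c=M(S)z/(z^TM(S)z)^{1/2}$. Let $\mathcal C$ be the set of all these vectors $c$. It is bounded, since $|c|^2\le\tr M(S)$. Its support function satisfies
$$
\psi(z):=\sup_{c\in\mathcal C}z^Tc\ \ge\ (z^TM(S)z)^{1/2},\qquad S\in\cS .
$$
The function $\psi$ is continuous, positively homogeneous and positive for $z\ne0$. So $\psi(z)\ge\psi_0|z|$ for some $\psi_0>0$.

Choose $\delta\in(0,1)$ with $(1-\delta)^2/(1+\delta)\ge1-\epsilon$, and a finite $\delta\psi_0$-net $c_1,\dots,c_L$ in $\mathcal C$. Then
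\begin{equation}\label{eq:net}
\max_jz^Tc_j\ge(1-\delta)\psi(z),\qquad z\in\R^m,
\end{equation}
and in particular $C$ has rank $m$. Let $S_j$ and $y_j$ be a design and a statistic \eqref{eq:stat} which produce $c_j$. Define $R=\mathrm{Var}(y_1,\dots,y_L)+\delta I$, so that $R_{jj}=1+\delta$.

For $U=\bigcup_{j\in J}S_j$ we have
\begin{equation}\label{eq:var}
z^TM(U)z=\max_w\{2w^TX_Uz-w^T\Sigma_Uw\}.
\end{equation}
Every linear combination of the $y_j$, $j\in J$, has the form $w^TY_U$. Restricting the maximum to these combinations gives
$$
z^TM(U)z\ge\max_x\{2x^TC_Jz-x^TR_Jx\}=z^TM_Jz ,
$$
which is (a). Under the assumption of (b), the Cauchy--Schwarz inequality gives $(z^Tc_j)^2\le(1+\delta)z^TG^{-1}z$. Now (b) follows from \eqref{eq:net}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:rand} and Theorem \ref{th:rand}}

Put $k=n-m$ and $\kappa=m/(k+1)\ge1$. If $L\le n$, take $J=\{1,\dots,L\}$ and apply the Gauss--Markov theorem. So let $L>n$.

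By the minimax theorem, it suffices to find for each probability vector $\xi$ a set $J$ of size $n$, with $M_J$ non-singular, such that
$$
\sum_j\xi_j\,c_j^TM_J^{-1}c_j\le\kappa\sum_j\xi_jR_{jj}.
$$
There are finitely many sets $J$, so by continuity we may assume that all $\xi_j>0$. Multiply the $j$th observation by $\sqrt{\xi_j}$, which changes none of the matrices $M_J$, and then reparametrize so that $C^TC=I_m$. The required inequality becomes
\begin{equation}\label{eq:goal}
\tr M_J^{-1}\le\kappa\,\tr R .
\end{equation}

We compute the coefficients $\pi_m$ and $\pi_{m-1}$ of $x^m$ and $x^{m-1}$ in the polynomial $e_n(R+xCC^T)$ in two ways. First,
$$
e_n(R+xCC^T)=\sum_{|J|=n}\det R_J\,\det(I_m+xM_J).
$$
With $w_J=\det R_J\det M_J\ge0$ this yields
\begin{equation}\label{eq:first}
\pi_m=\sum_{|J|=n}w_J,\qquad
\pi_{m-1}=\sum_{|J|=n}\det R_J\;e_{m-1}(M_J)\ge\sum_{J:\,w_J>0}w_J\tr M_J^{-1}.
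\end{equation}

Second, $e_n$ is invariant under orthogonal conjugation. Conjugate so that $CC^T$ becomes $\mathrm{diag}(I_m,0)$. Let $\tilde R$ be the image of $R$, and let $F$ be its principal submatrix with indices $m+1,\dots,L$. A principal minor of order $n$ contributes to $\pi_m$ only if it contains all of the first $m$ indices. It contributes to $\pi_{m-1}$ only if it contains $m-1$ or $m$ of them. Therefore
$$
\pi_m=e_k(F)>0,\qquad
\pi_{m-1}=m\,e_{k+1}(F)+\sum_{l=1}^m\ \sum_{\substack{I\subset\{m+1,\dots,L\}\\|I|=k}}\det\tilde R_{\{l\}\cup I}.
$$
Since $\tilde R$ is positive definite, $\det\tilde R_{\{l\}\cup I}\le\tilde R_{ll}\det\tilde R_I$. Expanding the product $e_1(F)e_k(F)$ in the eigenvalues of $F$ shows that $(k+1)e_{k+1}(F)\le e_k(F)\tr F$. Consequently
$$
\pi_{m-1}/\pi_m\le\kappa\tr F+(\tr R-\tr F)\le\kappa\tr R .
$$
By \eqref{eq:first}, a weighted average of the numbers $\tr M_J^{-1}$ is at most $\kappa\tr R$. This proves \eqref{eq:goal} and the lemma.

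For the theorem, apply the lemma to the finite model of Lemma~\ref{lem:red} and put $U=\bigcup_{j\in J}S_j$. Part (a) of Lemma~\ref{lem:red} gives $D(U)\le M_J^{-1}$. Part (b), with $G=\kappa^{-1}\E M_J^{-1}$, then gives the second inequality in \eqref{eq:rand}. The first is Jensen's inequality for the matrix inverse. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:low}}

We may assume that $1<\beta<2$.

\emph{The case $N=1$.} Fix $\omega>0$ and an integer $Q\ge2$, to be chosen below, and let $L=Qm$. Let $C$ have independent $N(0,1/m)$ entries, and put $R=I+\omega CC^T$. We take $\cT=\{1,\dots,L\}$, $f(j)=c_j$ and $K=R$. Then
$$
M_J=\varphi(C_J^TC_J),\qquad\varphi(x)=\frac{x}{1+\omega x}.
$$

We use two standard facts as $m\to\infty$ [see \cite{BS}, Chapters 3 and 5]. The smallest eigenvalue of $C^TC$ tends in probability to $(\sqrt Q-1)^2$. For $|J|=\lfloor\beta m\rfloor$, the expected spectral distribution of $C_J^TC_J$ tends to the Marchenko--Pastur law $\mu_\beta$, which is supported on $[(\sqrt\beta-1)^2,(\sqrt\beta+1)^2]$ and satisfies $\int x^{-1}d\mu_\beta=1/(\beta-1)$.

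The function $s\mapsto\varphi(s^2)$ is Lipschitz, and the vector of singular values of a matrix is $1$-Lipschitz in the Frobenius norm. Thus $m^{-1}\tr M_J$, as a function of the standard normal entries of $\sqrt m\,C$, has Lipschitz constant $O(1/m)$. By Gaussian concentration it deviates from its mean by more than $\delta$ with probability at most $2\exp(-c\,\delta^2m^2)$, where $c>0$ depends only on $\omega$. There are at most $2^{Qm}$ sets $J$, and $M_J$ increases with $J$. Hence we can choose realizations of $C$ for which
\begin{equation}\label{eq:MP}
\max_{|J|\le\beta m}\frac{\tr M_J}{m}\le\int\varphi\,d\mu_\beta+o(1),\qquad
\lambda_{\min}(C^TC)\ge(\sqrt Q-1)^2-o(1).
\end{equation}

Suppose that a convex combination $\bar M$ of the $M_J$ with $|J|\le\beta m$ satisfies
$$\bar M\ge M_{\{j\}}=\frac{c_jc_j^T}{1+\omega|c_j|^2}\qquad\mbox{for all }j.$$
Then $\bar M$ is non-singular, and $G=\bar M^{-1}-\omega I$ satisfies $c_j^TGc_j\le1$ for all $j$. Also $G\ge0$, because $\varphi<1/\omega$. Summing over $j$ gives $\lambda_{\min}(C^TC)\tr G\le Qm$. On the other hand, $\tr\bar M^{-1}\ge m^2/\tr\bar M$. By \eqref{eq:MP},
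$$
\Big(\int\varphi\,d\mu_\beta\Big)^{-1}-\omega-o(1)\ \le\ \frac{\tr G}{m}\ \le\ \frac{Q}{(\sqrt Q-1)^2}+o(1).
$$
As $\omega\to\infty$ we have $\varphi(x)=\omega^{-1}-\omega^{-2}x^{-1}+O(\omega^{-3})$ uniformly on the support of $\mu_\beta$. The constant on the left therefore tends to $1/(\beta-1)>1$. The constant on the right tends to $1$ as $Q\to\infty$. For suitable fixed $\omega$ and $Q$ we obtain a contradiction for all large $m$.

\emph{The case $N\ge2$.} Let $y_1,\dots,y_L$ be the observations in the model just constructed. On $\cT=\{1,\dots,L\}\times\{1,\dots,N\}$ define
$$
y(j,l)=y_j+\lambda\Big(\eta_{jl}-\frac1N\sum_{i=1}^N\eta_{ji}\Big),
$$
where $\lambda>0$ and the $\eta_{jl}$ are standard normal, independent of each other and of the $y_j$. The covariance matrix is positive definite. A complete group $\{j\}\times\{1,\dots,N\}$ is equivalent to $y_j$ together with independent pure noise. The observations in an incomplete group carry additional independent noise, whose covariance is $\lambda^2$ times a positive definite matrix. Hence $M(U)\to M_{J(U)}$ as $\lambda\to\infty$, where $J(U)$ is the set of complete groups in $U$ and $M_\emptyset=0$.

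If $|U|\le\beta mN$, then $|J(U)|\le\beta m$. Each complete group belongs to $\cS_N$. If a random design as in the theorem existed for arbitrarily large $\lambda$, a limit point of its distributions would contradict the case $N=1$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:eq} and Theorem \ref{th:exact}}

\textbf{Proof of Lemma \ref{lem:eq}.} For $\eta>0$ the functions
$$d_j(\tau)=c_j^T(\mathcal M(\tau)+\eta I)^{-1}c_j$$
are continuous on $[0,\infty)^L$. If $\tau_j>0$, the $j$th noisy observation alone shows that $\mathcal M(\tau)\ge c_jc_j^T/(R_{jj}+1/\tau_j)$. Therefore $d_j(\tau)\le R_{jj}+1/\tau_j$.

Choose $\bar\tau$ such that $R_{jj}+1/\bar\tau<s_j$ for all $j$. By Brouwer's theorem, the map
$$
\tau_j\mapsto\min\big\{\bar\tau,\ \max\{0,\ \tau_j+d_j(\tau)-s_j\}\big\},\qquad j=1,\dots,L,
$$
has a fixed point $\tau^\eta$ in $[0,\bar\tau]^L$. No coordinate of $\tau^\eta$ equals $\bar\tau$, since then $d_j<s_j$. Hence $d_j(\tau^\eta)\le s_j$ for all $j$, with equality if $\tau_j^\eta>0$.

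Since the $c_j$ span $\R^m$, these inequalities bound $(\mathcal M(\tau^\eta)+\eta I)^{-1}$ uniformly in $\eta$. Any limit point $\tau$ of $\tau^\eta$ as $\eta\to0$ therefore has non-singular $\mathcal M(\tau)$ and satisfies \eqref{eq:KW}. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{th:exact}.} Take the finite model of Lemma~\ref{lem:red} with $\epsilon/2$ in place of $\epsilon$. Put $\sigma=\sqrt{n/m}-1\in(0,1]$ and $\kappa=\sigma^{-2}$, and choose
$$\kappa R_{jj}<s_j<(1+\epsilon/2)\,\kappa R_{jj}.$$
Let $\tau$ be given by Lemma~\ref{lem:eq}, let $J_0$ be its support, and put $G=\mathcal M^{-1}(\tau)$. By Lemma~\ref{lem:red}(b),
$$G^{-1}\ge\frac{1-\epsilon/2}{1+\epsilon/2}\,\sigma^2M(S)\ge(1-\epsilon)\sigma^2M(S),\qquad S\in\cS.$$
In view of Lemma~\ref{lem:red}(a), it remains to find $J$ with $|J|\le n$ and $M_J\ge G^{-1}$.

Removing the virtual noise increases the information, so $M_{J_0}\ge G^{-1}$. We may therefore assume that $\ell=|J_0|>n$. Define
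$$
Z=\Lambda_{J_0}^{1/2}C_{J_0},\qquad P=\Lambda_{J_0}^{1/2}R_{J_0}\Lambda_{J_0}^{1/2},\qquad A=P-ZGZ^T .
$$
Since $G^{-1}=Z^T(I+P)^{-1}Z$, we have $(A+I)(I+P)^{-1}Z=0$. Thus $-1$ is an eigenvalue of $A$ with multiplicity at least $m$. The quadratic form of $A$ is positive definite on the kernel of $Z^T$, which has dimension $\ell-m$. So the remaining eigenvalues $\lambda_1,\dots,\lambda_{\ell-m}$ are positive.

From $A\le P$ and $P>0$ we get $\sum\lambda_i\le\tr P$. The equalities in \eqref{eq:KW} now give
$$
\sum_i\lambda_i-m=\tr A=\sum_{j\in J_0}\tau_j(R_{jj}-s_j)\le-(\kappa-1)\tr P\le-(\kappa-1)\sum_i\lambda_i .
$$
Hence $\sum\lambda_i\le\sigma^2m$. By Theorem~\ref{th:sub}, there is $J\subset J_0$ with $|J|=n$ such that $A_J$ has at least $m$ negative eigenvalues. The matrix $A_J$ is congruent to
$$I-R_J^{-1/2}C_JGC_J^TR_J^{-1/2}.$$
The subtracted matrix thus has $m$ eigenvalues larger than one. It has the same non-zero eigenvalues as the $m\times m$ matrix $G^{1/2}M_JG^{1/2}$. Therefore $M_J\ge G^{-1}$, which proves \eqref{eq:exact}.

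For the last assertion take $n=4m$. A system of more than $m(m+1)/2$ equations $c_j^TGc_j=s_j$ in the symmetric matrix $G$ is solvable only if $(s_1,\dots,s_L)$ lies in a proper linear subspace. Choose the $s_j$ outside these finitely many subspaces. Then $|J_0|\le m(m+1)/2$. \hfill$\Box$

\subsection{Proof of Corollaries \ref{cor:one}--\ref{cor:hil}}

\textbf{Corollary \ref{cor:one}.} Represent designs in $\cS_N$ by points of $\cT^N$. By (C) and the compactness of the unit sphere, $\cS_N^*$ is compact and regular, and it contains a maximizer for every $z\ne0$. Apply Theorem~\ref{th:exact} with $\epsilon\to0$ and pass to a convergent subsequence of the selected members. This gives the exact statements with $\epsilon=0$.

For Theorem~\ref{th:rand}, Carath\'eodory's theorem allows us to assume that $U$ takes at most $m(m+1)/2+1$ values, without changing $\E D(U)$. By \eqref{eq:rand} and regularity, $\E D(U)$ stays bounded as $\epsilon\to0$. Pass to a subsequence along which this matrix, the values of $U$ and their probabilities converge. Values with positive limiting probability have bounded $D$, so their limits are non-singular. Omitting the other terms can only decrease the limit of $\E D(U)$. Hence \eqref{eq:rand} holds with $\epsilon=0$.

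Finally, for $S\in\cS_N$ and any $z$ there is $S^*\in\cS_N^*$ with $z^TM(S)z\le z^TM(S^*)z$. So the inequalities extend to $\cS_N$.

\medskip\noindent
\textbf{Corollary \ref{cor:seq}.} List consecutively designs with at most $4m2^i$ points which dominate $\cS_{2^i}$, $i=0,1,\dots$. If $N\le2^k<2N$, the designs with $i\le k$ have fewer than $4m2^{k+1}<16mN$ points in total.

\medskip\noindent
\textbf{Corollary \ref{cor:hil}.} After factoring out the common kernel of the matrices $M(V)$, which can only lower $m$, we may assume that this kernel is trivial. The matrices are bounded by the Gram matrix of $g_1,\dots,g_m$. In the proof of Lemma~\ref{lem:red}, replace \eqref{eq:stat} by the normalized projection $y$ of $z^Tg$ on $V$, put $c=(\langle y,g_i\rangle)_{i=1}^m$, and replace covariances by inner products. Formula \eqref{eq:var} becomes
$$z^TM(W)z=\max_{w\in W}\{2\langle w,z^Tg\rangle-\|w\|^2\}.$$
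The rest of that proof, and the proofs of Theorems~\ref{th:rand} and~\ref{th:exact}, are unchanged. If $\mathcal V$ is finite, there are finitely many sums and we can let $\epsilon\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:tri}}

The change of variable $s=q(t)$, with $f$ replaced by $h\circ q^{-1}$, preserves \eqref{eq:tri}, the quantile designs and both integrals defining $\gamma(\rho)$. For (a) we may thus assume Brownian errors, so that $p=f''$. Put
$$
M^*=\frac{f(a)f^T(a)}{a}+\int_a^bf'f'^T\,dt,\qquad E_z(S)=z^T(M^*-M(S))z .
$$
If $S$ contains $a$ and $b$, then \eqref{eq:tri} gives
\begin{equation}\label{eq:loss}
E_z(S)=\sum_I\frac1{2|I|}\int_I\int_I\big(z^Tf'(s)-z^Tf'(t)\big)^2ds\,dt ,
\end{equation}
where $I$ runs through the intervals between consecutive design points. Each summand equals $(z^Tp(t_I))^2|I|^3/12$ for some $t_I\in I$. For positive continuous $\rho$ it follows that, uniformly in $|z|=1$,
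\begin{equation}\label{eq:up}
n^2E_z(U_n(\rho))\to\frac1{12}\int_a^b\frac{(z^Tp)^2}{\rho^2}\,dt .
\end{equation}

Next, let $\Delta\subset[a,b]$ be a fixed closed interval, and let $S$ have at most $N$ points in its interior. Add to $S$ the points $a$, $b$ and a grid dividing $\Delta$ into $k=\lceil\sqrt N\rceil$ equal parts. This does not increase $E_z$, and it cuts $\Delta$ into at most $N+k$ intervals of length at most $|\Delta|/k$. By H\"older's inequality,
\begin{equation}\label{eq:down}
E_z(S)\ge\frac{\big(\sum_{I\subset\Delta}|z^Tp(t_I)|^{2/3}|I|\big)^3}{12(N+k)^2}
\ge\frac{\big(\int_\Delta|z^Tp|^{2/3}dt\big)^3-o(1)}{12N^2},
\end{equation}
uniformly in $S$ and $|z|=1$.

(a) It suffices to compare $U_n(\rho)$ with $S\cup\{a,b\}$ for $S\in\cS_N$. By \eqref{eq:loss}, both losses depend on $z$ only through the function $z^Tp$. We may therefore restrict $z$ to the unit sphere of the orthogonal complement of $\{z:z^Tp\equiv0\}$. On this sphere $\int|z^Tp|^{2/3}dt$ is bounded away from zero. The claim follows from \eqref{eq:up} and \eqref{eq:down} with $\Delta=[a,b]$.

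(b) Maximize $\det H$ over the non-negative definite matrices $H$ with $\int(p_0^THp_0)^{1/3}dt=1$. This set is compact, because the components of $p_0$ are linearly independent. A maximizer is positive definite, and the Lagrange condition reads
$$H^{-1}=\lambda\int_a^b(p_0^THp_0)^{-2/3}p_0p_0^T\,dt .$$
Multiplying by $H$ and taking traces gives $\lambda=r$. Hence $B=(rH)^{-1}$ solves \eqref{eq:lewis}.

For any solution and any $x\in\R^r$, the Cauchy--Schwarz inequality gives $(x^Tp_0)^2\le r\,(x^TBx)(\rho^*)^3$. Therefore
$$
x^TBx=\int_a^b|x^Tp_0|^{2/3}\,\frac{|x^Tp_0|^{4/3}}{(\rho^*)^2}\,dt\le(r\,x^TBx)^{2/3}\int_a^b|x^Tp_0|^{2/3}dt .
$$
This means that $x^TBx\le r^2(\int|x^Tp_0|^{2/3}dt)^3$, that is, $\gamma(\rho^*)\le r$. If $\rho\ge(1-\eta)\rho^*$, then $\gamma(\rho)\le r/(1-\eta)$.

(c) On $[1,m+1]$ let $f_l''(t)=\chi(t-l)$, $l=1,\dots,m$, where $\chi\not\equiv0$ is smooth and supported in $(0,1)$. Put $c=(\int|\chi|^{2/3}dt)^3/12$, and let $z$ be the $l$th unit vector. Apply \eqref{eq:up} to mixtures of the density proportional to $|f_l''|^{2/3}$ with a small uniform component. This shows that $\min_{S\in\cS_N}E_z(S)\le(c+o(1))N^{-2}$.

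A design $U$ with at most $\gamma N$ points has at most $\gamma N/m$ points in one of the intervals $(l,l+1)$. For this $l$, \eqref{eq:down} gives $E_z(U)\ge(c-o(1))(m/\gamma)^2N^{-2}$. Since $\gamma<m$, the design $U$ does not dominate $\cS_N$ for large $N$. \hfill$\Box$

\section{Principal submatrices with many negative eigenvalues}\label{appB}

\begin{theorem}\label{th:sub}
Let $m<n\le4m$ and $\sigma=\sqrt{n/m}-1$. Let $A$ be a symmetric matrix of order $\ell>n$ whose eigenvalues are $-1$, with multiplicity $m$, and positive numbers $\lambda_1,\dots,\lambda_{\ell-m}$ with $\sum\lambda_i\le\sigma^2m$. Then some principal submatrix of $A$ of order $n$ has at least $m$ negative eigenvalues.
\end{theorem}

\subsection{Signs of the sums of principal minors}

\begin{lemma}\label{lem:sign}
Under the assumptions of Theorem~\ref{th:sub}, $(-1)^me_k(A)>0$ for $n\le k\le\ell$.
\end{lemma}

\noindent\textbf{Proof.} The number $\alpha_k=(-1)^me_k(A)$ is the coefficient of $x^k$ in
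$$F(x)=(x-1)^m\prod_i(1+\lambda_ix).$$
Put $\zeta=\sigma/(1+\sigma)$. Since $\alpha_\ell=\prod\lambda_i>0$, it suffices to prove that
\begin{equation}\label{eq:ratio}
\zeta\alpha_k-\alpha_{k+1}\ge0\qquad\mbox{for all }k\ge n
\end{equation}
on the whole simplex $\{\lambda_i\ge0,\ \sum\lambda_i\le\sigma^2m\}$.

We first reduce to equal coordinates, by an argument going back to \cite{Hoe}. For fixed $k$, the left side of \eqref{eq:ratio} is symmetric and affine in each $\lambda_i$. Choose a minimizer with as few non-zero coordinates as possible, and suppose that two of its non-zero coordinates differ. When their sum is held fixed, the function is affine in their product, and the product lies in the interior of its range. The function is therefore constant in the product, and one of the two coordinates can be made zero. This is a contradiction.

So we need only consider $F(x)=(x-1)^m(1+\lambda x)^r$, with an integer $r\ge0$, $\lambda>0$ and $\mu=r\lambda\le\sigma^2m$. Comparing coefficients in
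$$(x-1)(1+\lambda x)F'(x)=\{m(1+\lambda x)+\mu(x-1)\}F(x)$$
yields
\begin{equation}\label{eq:rec}
d_k\,\alpha_{k-1}=\{(1-\lambda)k-m+\mu\}\alpha_k-(k+1)\alpha_{k+1},\qquad d_k=\lambda(m+r-k+1).
\end{equation}
We show by downward induction that $\zeta\alpha_k\ge\alpha_{k+1}\ge0$ for all $k\ge n$. This is clear for $k\ge m+r$. Suppose that it holds for some $k$ with $n+1\le k\le m+r$. Then $d_k>0$ and $\alpha_k\ge0$, and \eqref{eq:rec} gives
$$
d_k\Big(\alpha_{k-1}-\frac{\alpha_k}{\zeta}\Big)\ge
\Big\{\Big[\frac{k-\sigma}{1+\sigma}-m-\frac\mu\sigma\Big]+\frac\lambda\zeta\Big[\frac{k}{1+\sigma}-m-1\Big]\Big\}\alpha_k .
$$
We have $k\ge(1+\sigma)^2m+1$, $\sigma\le1$ and $\mu\le\sigma^2m$. Hence the first square bracket is non-negative, and the second is at least $\sigma m-\sigma/(1+\sigma)\ge0$. Thus $\zeta\alpha_{k-1}\ge\alpha_k\ge0$, which completes the induction. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:sub}}

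Following \cite{Rav}, we delete one index at a time and keep track of derivatives of characteristic polynomials. For an index set $J$ and $k\le|J|$, let $\chi_{J,k}$ be the derivative of order $|J|-k$ of $\det(xI-A_J)$. It has degree $k$ and only real roots. Let $\nu(J,k)$ be the number of its negative roots, counted with multiplicity. We need three facts.
\begin{itemize}
\item[(1)] If $(-1)^me_k(A_J)>0$, then $\nu(J,k)\equiv m\pmod2$. Indeed, the product of the roots of $\chi_{J,k}$ is a positive multiple of $e_k(A_J)$.
\item[(2)] For $k<|J|$ we have $\nu(J,k+1)-1\le\nu(J,k)\le\nu(J,k+1)$, by Rolle's theorem.
\item[(3)] For $i\in J$ and $k<|J|$ we have $\nu(J\setminus\{i\},k)\ge\nu(J,k+1)-1$.
\end{itemize}
To see (3), note that the characteristic polynomial of $A_{J\setminus\{i\}}$ interlaces that of $A_J$, by Cauchy's theorem. By the Hermite--Kakeya theorem, two real-rooted polynomials whose degrees differ by one interlace, in the weak sense, if and only if all their non-zero real linear combinations are real-rooted [see \cite{RS}, Section 6.3]. This property is preserved by differentiation. Hence $\chi_{J\setminus\{i\},k}$ interlaces $\chi_{J,k+1}$, which gives (3).

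Call a set $J$ with $|J|\ge n$ \emph{good} if $(-1)^me_n(A_J)>0$ and $\nu(J,n)\ge m$. For the full index set we have $\nu(J,\ell)=m$. Lemma~\ref{lem:sign}, together with (1) and (2), shows successively that $\nu(J,k)=m$ for $k=\ell-1,\dots,n$. So the full index set is good.

Let $J$ be good and $|J|>n$. Counting principal minors gives
$$\sum_{i\in J}e_n(A_{J\setminus\{i\}})=(|J|-n)\,e_n(A_J),$$
so $(-1)^me_n(A_{J\setminus\{i\}})>0$ for some $i\in J$. By (3) and (2),
$$\nu(J\setminus\{i\},n)\ge\nu(J,n+1)-1\ge m-1,$$
and (1) excludes the value $m-1$. Hence $J\setminus\{i\}$ is good.

Repeating this step, we arrive at a good set $J$ of size $n$. For this set $\chi_{J,n}$ is the characteristic polynomial of $A_J$, so $A_J$ has at least $m$ negative eigenvalues. \hfill$\Box$

\end{document}
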